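# A DISCRETE SERIES OF PERMANENTAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close the parameter α of a permanental process can come to the Gaussian value 1/2 when the covariance function is proportional to a Christoffel–Darboux kernel on an interval, a Dirichlet kernel, or the sine kernel on ℝ. For rank at least four, and for the sine kernel, the next possible value is exactly 2/3. For ranks two and three there is no gap above 1/2. For every rank m the process exists, and is a Cox process, when α is one of 1/2, 2/3, 3/4, … and when α ≥ 1 − 1/m. The same holds for the sine kernel, with m = ∞. For m ≥ 4 the other values between 2/3 and 1 − 1/m are left undecided. The proofs express the density of the random intensity through the Knizhnik–Zamolodchikov equations.

*Keywords:* Christoffel–Darboux kernel; complete monotonicity; Cox process; Gindikin set; Hankel determinant; Knizhnik–Zamolodchikov equations; sine kernel; weighted permanent

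2020 Mathematics Subject Classification: Primary 60G55; Secondary 15A15, 44A10, 81T40

## 1. Introduction

A permanental process with parameters α and C has product densities

$$\operatorname{per}_\alpha[C](x_1,\dots,x_k)=\sum_\sigma\alpha^{\#\sigma}\,C(x_1,x_{\sigma(1)})\cdots C(x_k,x_{\sigma(k)}),$$

where $\#\sigma$ counts the cycles of the permutation σ. McCullagh and Møller [16] introduced the semigroup $\mathcal G(C)$ of those α for which all these numbers are nonnegative. Sums of squared Gaussian processes account for $\alpha=0,\frac12,1,\dots$, and a nonnegative kernel allows every $\alpha\ge0$.

They also singled out the *special* permanental process. Here $C=\kappa Q$, where $\kappa>0$ and Q is a projection of rank m on a bounded window S. Its density with respect to the unit-rate Poisson process is

$$e^{|S|}(1+\kappa)^{-k-\alpha m}\operatorname{per}_\alpha[\kappa Q](x_1,\dots,x_k),\tag{1}$$

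provided that $\alpha\in\mathcal G(Q)$. But the most familiar projections, onto algebraic or trigonometric polynomials, have kernels that change sign. For these, what is the first value of α after 1/2 at which the process exists?

### 1.1. The gap and the discrete series

Let Q be a Christoffel–Darboux or Dirichlet kernel of rank m, as specified in Section 2.1. We prove that

$$\mathcal G(Q)\supseteq\{0,\tfrac12,\tfrac23,\tfrac34,\dots\}\cup[1-1/m,\infty),\tag{2}$$

and that

$$\mathcal G(Q)\cap[0,\tfrac23]=\{0,\tfrac12,\tfrac23\}\qquad\text{if }m\ge4.\tag{3}$$

For $m=2,3$ we have $\mathcal G(Q)=\{0\}\cup[\frac12,\infty)$. Both (2) and (3) hold, with $m=\infty$, for the sine kernel $\sin\pi(x-y)/(\pi(x-y))$ on ℝ.

The substance of these statements lies in the range $\alpha<1$. They do not determine $\mathcal G(Q)$ completely: for $m\ge4$ we do not decide the points of $(\frac23,1-1/m)$ outside the displayed sequence.

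### 1.2. Earlier work

Shirai and Takahashi [20] conjectured that every covariance function admits all $\alpha\ge\frac12$. Brändén [2], using work of Scott and Sokal [19], showed that only the multiples of 1/2 are admitted by all covariance functions. By (3), the conjecture already fails for the projection onto cubic polynomials.

For an arbitrary covariance function of rank m, Wishart distributions supply the Gindikin set $\{0,\frac12,\dots,\frac{m-1}2\}\cup[\frac{m-1}2,\infty)$ [8, Chapter VII]. In (2) its points $k/2$ are replaced by $k/(k+1)$.

Our problem is equivalent to the complete monotonicity of negative powers of the Hankel determinant, whose exponential family was studied in [17]. Wei [24] proved that a hyperbolic polynomial in d variables admits every exponent $\alpha\ge4096d^2$. That result is far more general, but does not reach small exponents.

The tools come from conformal field theory:

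- We use the integrals of Dotsenko and Fateev [5] and of Schechtman and Varchenko [18], and the vertex operators of Tsuchiya and Kanie [21].
- The pairing in Section 4.1 is a concrete form of the coset construction of Goddard, Kent and Olive [11].
- Lemma 5 is a version, for correlation functions, of the positivity of transport coefficients in Wassermann [23].

What we add is the identification of the law of the intensity with a solution of these equations, and the consequences for its sign.

### 1.3. Outline

Section 2 reduces the problem to the Hankel determinant. Section 3 finds the inverse Laplace transform of its negative powers for every $\alpha>\frac12$, and Section 4 studies the sign of that function. The conclusions for point processes are drawn in Section 5. Section 6 gives a closed form at $\alpha=\frac23$ and discusses the undecided range.

## 2. Reduction to the Hankel determinant

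### 2.1. Conditions

Put $n=m-1$. Let $S\subseteq\mathbb R$ be a nondegenerate interval, and let ω be a positive continuous function on S with finite moments up to order 2n. The *polynomial projection* of rank m, or Christoffel–Darboux kernel, is the kernel Q of the orthogonal projection of $L^2(S)$ onto $\{\varphi\sqrt\omega:\deg\varphi\le n\}$.

The set $\mathcal G(C)$ is unchanged if the points are relabelled, or if $C(x,y)$ is multiplied by $h(x)h(y)$ with h nowhere zero. The substitution $x=\cot(s/2)$ therefore brings in the Dirichlet kernel

$$\frac{\sin(m(s-t)/2)}{2\pi\sin((s-t)/2)},\qquad 0<s,t<2\pi,$$

as the case $S=\mathbb R$, $\omega(x)=(1+x^2)^{-m}$.

For a linear functional L on the real polynomials of degree at most 2n, write

$$\mu_k=L(y^k),\qquad H=(\mu_{i+j})_{i,j=0}^n,\qquad\tau(L)=\det H.$$

Let $\mathcal L$ be the open cone on which H is positive definite. Its dual is the cone $\mathcal P$ of nonnegative polynomials.

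For $L\in\mathcal L$ put $K_L(x,y)=\sum(H^{-1})_{ij}x^iy^j$. Then $Q(x,y)=\sqrt{\omega(x)\omega(y)}\,K_L(x,y)$ when $L(p)=\int_Sp\,\omega$. Since

$$\tau\Big(L+\sum t_i\delta_{x_i}\Big)=\tau(L)\det\big(I+\operatorname{diag}(t)[K_L(x_i,x_j)]\big),$$

the expansion of Vere-Jones [22] gives

$$\operatorname{per}_\alpha[K_L](x_1,\dots,x_k)=(-1)^k\tau(L)^\alpha\,\partial_{t_1}\cdots\partial_{t_k}\tau\Big(L+\sum t_i\delta_{x_i}\Big)^{-\alpha}\Big|_{t=0}.\tag{4}$$

Let $\mathcal G_m$ be the set of $\alpha\ge0$ for which $\tau^{-\alpha}$ is completely monotone on $\mathcal L$. By the Bernstein–Hausdorff–Widder–Choquet theorem [19, Theorem 2.2], a function on an open convex cone is completely monotone exactly when it is the Laplace transform of a positive measure on the dual cone. Thus $\alpha\in\mathcal G_m$ means that

$$\tau(L)^{-\alpha}=\int_{\mathcal P}e^{-L(p)}R_\alpha(dp),\qquad L\in\mathcal L,\tag{5}$$

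with $R_\alpha\ge0$.

The set $\mathcal G_m$ is closed. It contains 0, and it contains 1/2 by the Gaussian integral. Letting the highest moment tend to infinity shows that $\mathcal G_{m+1}\subseteq\mathcal G_m$. Clearly $\mathcal G_1=[0,\infty)$. Every symmetric 2 × 2 matrix is Hankel, so Gindikin's theorem [8, Theorem VII.3.1] gives $\mathcal G_2=\{0\}\cup[\frac12,\infty)$.

### 2.2. Independence of the weight

**Lemma 1.** *Let K be a polynomial projection or the sine kernel. For a measurable f with $0<\inf f\le\sup f<\infty$, let $K_f$ be the reproducing kernel of the range of K in $L^2(f\,dx)$. Then $\mathcal G(K)\subseteq\mathcal G(K_f)$.*

*Proof.* After scaling, $f=1-h$ with $0\le h\le1-\eta$ and $\eta>0$. We have $K_f(x,y)=\langle(I-KhK)^{-1}K(\cdot,x),K(\cdot,y)\rangle$. This is continuous under bounded pointwise convergence of such h, so we may assume that h has compact support.

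Differentiate $\det(I-sKhK+\sum t_iK(\cdot,x_i)\otimes K(\cdot,x_i))^{-\alpha}$ as in (4), and expand in s. The result is

$$\det(I-sKhK)^{-\alpha}\operatorname{per}_\alpha[K_{1-sh}](\mathbf x)=\sum_{l\ge0}\frac{s^l}{l!}\int\operatorname{per}_\alpha[K](\mathbf x,y_1,\dots,y_l)\prod_{i=1}^lh(y_i)\,dy_i.$$

The left side is holomorphic for $|s|<1/(1-\eta)$, so we may take $s=1$. ∎

**Theorem 1.** *A polynomial projection of rank m has $\mathcal G(Q)=\mathcal G_m$. The sine kernel on ℝ has $\mathcal G(C)=\bigcap_m\mathcal G_m$.*

*Proof.* Equations (4) and (5) give $\mathcal G_m\subseteq\mathcal G(Q)$.

Conversely, let $\alpha\in\mathcal G(Q)$. The functionals $p\mapsto\int pf\omega$, with f as in Lemma 1, form an open convex subcone $\mathcal U$ of $\mathcal L$. By that lemma, (4) is nonnegative for $L\in\mathcal U$ and $x_i\in S$. Integrating over the $x_i$ shows that $\tau^{-\alpha}$ is completely monotone on $\mathcal U$, and so is the Laplace transform there of a positive measure. By Landau's theorem, such a transform converges along any segment on which it continues analytically. The representation therefore holds on all of $\mathcal L$. The transform is bounded at infinity along rays, so the measure is carried by $\mathcal P$.

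The sine kernel is a pointwise limit of rescaled Dirichlet kernels, so $\bigcap\mathcal G_m\subseteq\mathcal G(C)$. For the converse, fix m and consider the functions

$$\varphi(s)=\int_{-\pi}^{\pi}e^{i\varepsilon s\xi}\psi(\xi)\,d\xi,\qquad\|\varphi\|^2=\int_{-1}^1|\varphi|^2+\varepsilon^{2m-1}\|\psi\|_2^2.$$

Up to a change of scale, their reproducing kernel is one of the kernels $C_f$ of Lemma 1.

If $\|\varphi\|\le1$ then $\varphi^{(m)}=O(\varepsilon^{1/2})$, so on $[-1,1]$ the function φ is uniformly close to a polynomial of degree at most n. In the other direction, each such polynomial is the Taylor polynomial of a φ with $\|\psi\|_2=O(\varepsilon^{-n})$. For this φ, both $\varphi^{(m)}$ and $\varepsilon^{2m-1}\|\psi\|_2^2$ are $O(\varepsilon)$.

Hence, as $\varepsilon\to0$, the norm of any finite combination of evaluations in $[-1,1]$ tends to its norm on the polynomials of degree at most n in $L^2[-1,1]$. The kernels therefore converge pointwise to the Legendre projection of rank m, and $\mathcal G(C)\subseteq\mathcal G_m$. ∎

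## 3. The density of the random intensity

Throughout Sections 3 and 4, $n\ge1$ and

$$\theta=1-\alpha,\qquad g=2-\alpha.$$

Let $\mathcal W$ be the set of $w\in\mathbb C^{2n}$ whose coordinates are distinct, nonreal and closed under conjugation. Up to order, $w=(z_1,\dots,z_n,\bar z_1,\dots,\bar z_n)$ with $z_a=x_a+iy_a$ and $y_a>0$.

We write $\partial_i=\partial/\partial w_i$ for the Wirtinger derivatives, $p_w(y)=\prod_j(y-w_j)$, and $\Delta(w)=\prod_{i<j}(w_i-w_j)$. A *corner* is a boundary point of $\mathcal W$ at which every $y_a$ is zero and the $x_a$ are distinct.

Functions on subsets of $\{1,\dots,2n\}$ are identified with vectors in $(\mathbb C^2)^{\otimes2n}$, and $P_{ij}$ exchanges the ith and jth factors.

### 3.1. A differential equation

For fixed $L\in\mathcal L$ and real ξ we have $|\tau(L+i\xi)|\ge c(1+|\xi|)$ with $c>0$. For large α, Fourier inversion therefore represents $\tau^{-\alpha}$ as the Laplace transform of a function $R_\alpha$ with any prescribed number of continuous derivatives on $\mathbb R^{2n+1}$. This function vanishes outside $\mathcal P$ [10]. It is homogeneous of degree $m\alpha-2n-1$. Like τ, it is invariant under the action of $SL_2(\mathbb R)$ on binary forms.

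**Lemma 2.** *For large α, the function $f(w)=R_\alpha(p_w)$ satisfies*

$$\partial_i^2f+g\sum_{j\ne i}\frac{\partial_if-\partial_jf}{w_i-w_j}=0,\qquad i=1,\dots,2n.\tag{6}$$

*Proof.* For $x\in\mathbb C$ put $r(y)=(p(y)-p(x))/(y-x)$. Regard the divided difference $p[x,y,y']$ as a tensor of polynomials in y and y′. We show that the first and second differentials of $R=R_\alpha$ at p satisfy

$$R''(r\otimes r)-gR'(dr/dy)=p(x)\,R''(p[x,\cdot,\cdot]).\tag{7}$$

At $p=p_w$ and $x=w_i$ this is (6), because then $\partial_ip=-r$ and $dr/dy=\sum_{j\ne i}p/((y-w_i)(y-w_j))$.

Equation (7) is polynomial in x, and R is invariant under real translations of y. So we may take $x=0$. Set $\mu_k=0$ for $k<0$, write $D_k=\partial/\partial\mu_k$, and put

$$V_1=\sum\mu_{k-1}D_k,\qquad V_2=\sum\mu_{k-2}D_k,$$

$$V_3=\sum(k-1)\mu_{k-2}D_k,\qquad V_4=\sum_k\sum_{i+j=k-2}\mu_i\mu_jD_k.$$

The Laplace transform of (7) is $(V_1^2+V_2+gV_3-D_0V_4)\tau^{-\alpha}=0$. With $\ell=\log\tau$, this follows from the two identities

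$$(V_1\ell)^2+V_3\ell=(D_0\ell)(V_4\ell),\qquad V_1^2\ell+V_2\ell+2V_3\ell=D_0V_4\ell.\tag{8}$$

To prove them, let $K=H^{-1}$ and let Z be the shift $e_i\mapsto e_{i+1}$, with $Ze_n=0$. Put

$$b=(\mu_{j-1})_{j=0}^n,\qquad\beta=Kb,\qquad s=(KZb)_0,\qquad t=K_{00}\,b^{\mathsf T}\beta.$$

We have $V_1H=ZH+e_0b^{\mathsf T}=HZ^{\mathsf T}+be_0^{\mathsf T}$. Multiplying on the left by $e_0^{\mathsf T}K$ and on the right by β gives

$$s+t=\beta_1+\beta_0^2.\tag{9}$$

Now use $d\ell=\sum K_{ij}\,d\mu_{i+j}$, together with $\sum_jK_{ij}\mu_{l+j}=\delta_{il}$ for $0\le l\le n$. This yields

$$D_0\ell=K_{00},\quad V_1\ell=\beta_0,\quad V_2\ell=s+\beta_1,\quad V_3\ell=\beta_1-s,\quad V_4\ell=b^{\mathsf T}\beta.$$

Differentiating once more gives $V_1^2\ell=-t$ and $D_0V_4\ell=2\beta_1-\beta_0^2$. Each identity in (8) now reduces to (9). ∎

### 3.2. An explicit solution

Take w near a corner and $\operatorname{Re}\theta<0$. For $A\subset\{1,\dots,2n\}$ with $|A|=n$, define

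$$\Psi(A)=\frac1{B(-\theta,1-\theta)^n}\int_{\bar z_1}^{z_1}\!\!\cdots\!\int_{\bar z_n}^{z_n}\prod_{a<b}\big((u_a-u_b)^2\big)^{\theta}\prod_ap_w(u_a)^{-\theta}\operatorname{per}\Big[\frac1{u_a-w_s}\Big]_{a\le n,\,s\in A}du.\tag{10}$$

Here B is the beta function, the paths are segments, and the branches are principal. Put $\Psi(A)=0$ for other A.

By the theorem of Schechtman and Varchenko [18] (see also [7, Lecture 4]), Ψ is invariant under SU(2) and solves the Knizhnik–Zamolodchikov equations

$$\partial_i\Psi=\theta\sum_{j\ne i}\frac{P_{ij}-1}{w_i-w_j}\,\Psi.\tag{11}$$

The substitution $u_a=\bar z_a+2iy_as_a$ shows that Ψ is $\prod y_a^{-2\theta}$ times a function analytic at the corner. Its Taylor coefficients involve the ratios $(-\theta)_k(1-\theta)_l/(1-2\theta)_{k+l}$ of beta integrals. Hence Ψ continues holomorphically to $\operatorname{Re}\theta<\frac12$. By (11) it also continues along every path in $\mathcal W$.

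For $\operatorname{Re}\alpha>\frac12$, define

$$f_\alpha(w)=i^{-n^2}\sum_{|A|=n}\chi(A)\Psi(A),\qquad\chi(A)=\prod_{s\in A,\ t\notin A}\frac1{w_s-w_t}.\tag{12}$$

At a corner, the leading terms come from the sets A containing one index from each pair $\{a,n+a\}$. The phase in (12) makes all these terms positive when α is real.

Lagrange interpolation of $\Delta(u)^2$ in each variable, at the nodes $w_j$, gives

$$\sum_A\chi(A)\operatorname{per}\Big[\frac1{u_a-w_s}\Big]=(-1)^{n(n-1)/2}\frac{\Delta(u)^2}{\prod_ap_w(u_a)}.$$

Thus $f_\alpha$ is a constant multiple of the Dotsenko–Fateev integral of $\phi=\Delta(u)^{2g}\prod p_w(u_a)^{-g}$. In particular, it is $\prod y_a^{1-2g}$ times a function analytic at the corner.

By partial fractions, the operator in (6) sends φ to

$$-g\sum_a\frac{\partial}{\partial u_a}\frac{\phi}{u_a-w_i}$$

(compare Kaneko [13]). For large α there are no boundary terms, so $f_\alpha$ solves (6). By continuation it does so whenever $\operatorname{Re}\alpha>\frac12$.

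### 3.3. Density function

**Theorem 2.** *Let $\alpha>\frac12$. Then $f_\alpha$ is a single-valued, real, symmetric function on $\mathcal W$. For $c>0$ put $F_\alpha(cp_w)=c^{m\alpha-2n-1}f_\alpha(w)$. There is a constant $M(\alpha)\ne0$ such that*

$$\int_{\mathcal P}e^{-L(p)}F_\alpha(p)\,dp=M(\alpha)\,\tau(L)^{-\alpha},\qquad L\in\mathcal L,\tag{13}$$

*with absolute convergence. Consequently, $\alpha\in\mathcal G_m$ if and only if $f_\alpha\ge0$ on $\mathcal W$.*

*Proof.* We first identify $f_\alpha$ for large α with $2\alpha\notin\mathbb Z$. The Dunkl operators

$$T_i=\partial_i+g\sum_{j\ne i}\frac{1-s_{ij}}{w_i-w_j},$$

where $s_{ij}$ exchanges $w_i$ and $w_j$, commute [6]. For symmetric f, equation (6) says that $T_i^2f=0$. A local solution is made symmetric by copying it to the permuted neighbourhoods.

Following Matsuo's method [15], put $\Phi(A)=\prod_{i\in A}T_if$ for every $A\subseteq\{1,\dots,2n\}$. Then

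$$\partial_i\Phi=\Big(E_i+g\sum_{j\ne i}\frac{P_{ij}-1}{w_i-w_j}\Big)\Phi,\tag{14}$$

where $(E_i\Phi)(A)$ is $\Phi(A\cup\{i\})$ if $i\notin A$ and zero otherwise. This system is flat and has analytic coefficients, so f is real analytic.

Near a corner, (14) has logarithmic poles along the divisors $w_a=w_{n+a}$. The residues $g(P_{a,n+a}-1)$ commute, and their eigenvalues 0 and $-2g$ do not differ by an integer. By the local theory of regular singularities [4], every solution has the form

$$\Phi=U(w)\prod_a(w_a-w_{n+a})^{g(P_{a,n+a}-1)}\,v,$$

with a fixed invertible holomorphic matrix U and a constant vector v.

The vectors v that are antisymmetric in all n pairs form a line. Both of our solutions have v on this line:

- For $f=R_\alpha(p_w)$, each $\Phi(A)$ is a combination of derivatives of $R_\alpha$ with coefficients polynomial in w. These derivatives vanish on the boundary of $\mathcal P$. So $\Phi\to0$ as any $y_a\to0$, which excludes the exponent 0.
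- For $f=f_\alpha$, the monodromy of Φ around each divisor is multiplication by $e^{-4\pi ig}\ne1$. This again excludes the exponent 0.

The configuration space of n points in the upper half-plane is connected. Hence $R_\alpha$ is a nonzero multiple of $F_\alpha$, and (13) holds for these α.

By the identity theorem in α, the function $F_\alpha$ is single valued, symmetric in the roots, and $SL_2(\mathbb R)$-invariant whenever $\operatorname{Re}\alpha>\frac12$. For the same reason it is real when α is real.

We next prove that (13) converges, locally uniformly in $\operatorname{Re}\alpha>\frac12$. The degree of homogeneity has real part greater than $-2n-1$, which takes care of the origin. By rotation invariance we may then assume that the leading coefficient is 1 and the roots are bounded. The measure becomes a multiple of $|\Delta(w)|\prod d^2z_a$.

Pass to the minimal wonderful model of the diagonals in $\mathbb C^{2n}$ [3], which is proper over $\mathbb C^{2n}$. Its local coordinates include variables $t_I$, indexed by a nested family of sets I with $|I|\ge2$. Up to nonvanishing holomorphic factors,

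$$w_i-w_j=\prod_{I\ni i,j}t_I,\qquad dw=\prod_It_I^{|I|-2}\,dt.$$

Fix I and put $l=|I|$. The residue of (11) at $t_I=0$ is θ times the real symmetric matrix $\sum_{\{i,j\}\subset I}(P_{ij}-1)$. The eigenvalues of that matrix are $-b(l+1-b)$ for integers $0\le b\le l/2$, and so lie in $[-l(l+2)/4,\,0]$.

Put $\theta_+=\max(\operatorname{Re}\theta,0)$. Gronwall's inequality along rays gives, on sectors of bounded argument,

$$\|\Psi\|\le\text{const}\prod_I|t_I|^{-\theta_+|I|(|I|+2)/4}.$$

The constant is locally uniform in θ. Any branch of Ψ may be used, since $f_\alpha$ is single valued.

Each $\chi(A)$ has a pole of order at most $l^2/4$ at $t_I=0$. The total exponent of $|t_I|$ in the integrand is therefore at least

$$-\theta_+\frac{l(l+2)}4-\frac{l^2}4+\frac{l(l-1)}2+l-2=(1-\theta_+)\frac{l(l+2)}4-2.$$

This exceeds −1, because $\theta_+<\frac12$ and $l\ge2$.

The domain of integration lies in the fixed locus of the involution that conjugates w and exchanges $w_a$ with $w_{n+a}$. Choose the coordinates compatibly with this involution. On the fixed locus each $t_I$ is then either real, or conjugate to the coordinate of the mirror image of I. In both cases an exponent greater than −1 gives integrability.

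It follows that $\tau(L)^\alpha\int e^{-L(p)}F_\alpha(p)\,dp$ is holomorphic for $\operatorname{Re}\alpha>\frac12$. It is independent of L on an interval of α, and hence for all α. This proves (13).

Finally, $M(\alpha)\ne0$ by uniqueness of Laplace transforms. The last assertion follows from the same uniqueness, because $f_\alpha>0$ near a corner. ∎

## 4. The sign of the density

From now on θ is real and less than 1/2.

### 4.1. A pairing of two matrices

Put $z_i=\gamma(\zeta_i)$, where $\gamma(\zeta)=i(1+\zeta)/(1-\zeta)$ maps the unit disc onto the upper half-plane. By symmetry and continuity it is enough to study the region

$$0<|\zeta_1|<\dots<|\zeta_n|<1.\tag{15}$$

We work on its universal cover, starting near a corner.

For $B,B'\subseteq\{1,\dots,n\}$ of equal size, let $A=B\cup\{n+j:j\notin B'\}$ and $\rho_B=\prod_{i\in B,\,j\notin B}(\zeta_i-\zeta_j)$. Define matrices $G=G_n$ and N on $(\mathbb C^2)^{\otimes n}$ by

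$$G(B,B')=(-1)^{|B|}\,|\Delta(w)|^{\theta/2}\prod_i|\gamma'(\zeta_i)|^{3\theta/2}\,\Psi(A),$$

$$N(B,B')=\frac1{\rho_B\,\bar\rho_{B'}}\prod_{i\in B,\,j\in B'}\frac1{1-\zeta_i\bar\zeta_j}\prod_{i\notin B,\,j\notin B'}\frac1{1-\zeta_i\bar\zeta_j}.$$

Entries with $|B|\ne|B'|$ are zero. Write $\langle G,N\rangle=\sum G(B,B')N(B,B')$.

Let $J^a_i$, $a=1,2,3$, be one-half of the Pauli matrices, acting on the ith factor. Put $\Omega_{ij}=2\sum_aJ_i^aJ_j^a=P_{ij}-\frac12$. The operator $J^2=\sum_a(\sum_iJ^a_i)^2$ equals $j(j+1)$ on the component of spin j.

**Lemma 3.** *The matrix N is positive semidefinite, and*

$$f_\alpha=|\Delta(w)|^{-\theta/2}\prod_i|\gamma'(\zeta_i)|^{-n-3\theta/2}\,\langle G,N\rangle.\tag{16}$$

*The matrix G commutes with SU(2) and satisfies*

$$\frac{\partial G}{\partial\zeta_i}=\theta\sum_{j\ne i}\frac{\Omega_{ij}G}{\zeta_i-\zeta_j}+2\theta\sum_{j,a}\frac{\bar\zeta_j}{1-\zeta_i\bar\zeta_j}J_i^aGJ_j^a,\tag{17}$$

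*as does $G^*$. It is the only such function for which*

$$(1-|\zeta_n|^2)^{3\theta/2}G_n\ \text{ is analytic across }|\zeta_n|=1\text{ and equals }G_{n-1}\otimes I\text{ there},\tag{18}$$

*where $G_0=1$. In particular, G is Hermitian.*

*Proof.* The product over $B\times B'$ in N is the exponential of the positive semidefinite kernel

$$\sum_{l\ge1}\frac1l\Big(\sum_{i\in B}\zeta_i^l\Big)\Big(\sum_{j\in B'}\bar\zeta_j^{\,l}\Big).$$

The same holds for the complements, so $N\ge0$ by Schur's product theorem. Direct substitution gives $(-1)^{|B|}\chi(A)=i^{n^2}\prod|\gamma'(\zeta_i)|^{-n}N(B,B')$, which proves (16).

The passage from Ψ to G uses the SU(2)-isomorphism between the last n factors and their dual. So G commutes with SU(2). Under this passage the operators $P_{ij}-\frac12$, $P_{n+i,n+j}-\frac12$ and $P_{i,n+j}-\frac12$ send G to $\Omega_{ij}G$, $G\Omega_{ij}$ and $-2\sum_aJ_i^aGJ_j^a$, respectively. Now insert

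$$\frac{\gamma'(\zeta_i)}{z_i-z_j}=\frac1{\zeta_i-\zeta_j}+\frac1{1-\zeta_i},\qquad\frac{\gamma'(\zeta_i)}{z_i-\bar z_j}=\frac1{1-\zeta_i}-\frac{\bar\zeta_j}{1-\zeta_i\bar\zeta_j}$$

into (11). By SU(2)-invariance, the terms in $1/(1-\zeta_i)$ add up to $-\frac32\theta G/(1-\zeta_i)$. They cancel the derivative of $|\gamma'(\zeta_i)|^{3\theta/2}$, leaving (17). The equations in $\bar\zeta_i$ give (17) for $G^*$.

Let $y_n\to0$ in (10). The powers of $u_a-x_n$ for $a<n$ cancel. The normalized integral over $u_n$ contributes $(2y_n)^{-2\theta}\prod_{a<n}|x_n-z_a|^{-2\theta}$ times the invariant vector of the nth pair. The factor $|\Delta(w)|^{\theta/2}$ contributes $(2y_n)^{\theta/2}\prod_{a<n}|x_n-z_a|^{2\theta}$. Since $2y_n=|\gamma'(\zeta_n)|(1-|\zeta_n|^2)$, this gives (18) near the corner. By continuation it holds along the whole face $|\zeta_n|=1$.

The local exponents on that face are $-3\theta/2$ and $\theta/2$. Since $2\theta<1$, a Frobenius series with the first exponent is determined by its leading coefficient. This proves uniqueness. ∎

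By (16), positive semidefiniteness of G implies $f_\alpha\ge0$.

We shall use the radial form of (17). With $X_l^a=\sum_i\zeta_i^lJ_i^a$, the function $G=G(\sqrt x\,\zeta)$ satisfies

$$x\frac{dG}{dx}=\theta\Big(J^2-\frac{3n}4\Big)G+2\theta\sum_{l\ge1}\sum_ax^lX_l^aG(X_l^a)^*.\tag{19}$$

### 4.2. Adding one point

Let $0<\theta<\frac12$. Let $V_j$ be the representation of SU(2) with spin j and dimension $\nu=2j+1$. Let $\Pi_\pm$ be the orthogonal projections of $V_j\otimes\mathbb C^2$ onto spins $j\pm\frac12$, with $\Pi_-=0$ if $j=0$.

With $V_j$ placed at the origin and one further point ζ, the system (17) becomes

$$x\frac{dY}{dx}=\theta\big(j\Pi_+-(j+1)\Pi_-\big)Y+\frac{2\theta x}{1-x}\sum_aJ^aYJ^a,\qquad x=|\zeta|^2,\tag{20}$$

where $J^a$ acts on $\mathbb C^2$. Let Y be the invariant solution for which $(1-x)^{3\theta/2}Y$ is analytic at $x=1$ with value I.

If $\nu\theta\notin\mathbb Z$, there are unique invariant Frobenius solutions

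$$Y^+=x^{\theta j}(\Pi_++O(x)),\qquad Y^-=x^{-\theta(j+1)}(\Pi_-+O(x)).$$

**Lemma 4.** *If $\nu\theta\notin\mathbb Z$, then $Y=c_j^+Y^++c_j^-Y^-$, where*

$$c_j^+=\frac{\Gamma(1-2\theta)\,\Gamma(1-\nu\theta)}{\Gamma(1-\theta)\,\Gamma(1-(\nu+1)\theta)},\qquad c_j^-=\frac{\Gamma(1-2\theta)\,\Gamma(1+\nu\theta)}{\Gamma(1-\theta)\,\Gamma(1+(\nu-1)\theta)}.\tag{21}$$

*Proof.* For $j=0$ we have $Y=Y^+=(1-x)^{-3\theta/2}I$ and $c_0^+=1$. For $j>0$, write

$$Y=(1-x)^{\theta/2}(h_+\Pi_++h_-\Pi_-),\qquad h=\frac{(j+1)h_++jh_-}{\nu},\qquad d=h_+-h_-.$$

We have $4\sum_aJ^aYJ^a=2(\operatorname{tr}_{\mathbb C^2}Y)\otimes I-Y$. So (20) becomes

$$xd'=\theta(\nu h-d),\qquad xh'=\theta\Big(\frac{j(j+1)}\nu\,d+\frac{2x}{1-x}\,h\Big).\tag{22}$$

Eliminating h shows that $x^{-\theta j}d$ solves the hypergeometric equation with parameters $(\theta,(\nu+1)\theta;1+\nu\theta)$. The condition at $x=1$ selects

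$$d=-\frac{\nu\theta}{1-2\theta}\,x^{\theta j}(1-x)^{1-2\theta}\,{}_2F_1(1+2j\theta,\,1-\theta;\,2-2\theta;\,1-x).\tag{23}$$

Equations (22) and (23) hold for all $\theta\in(0,\frac12)$. When $\nu\theta\notin\mathbb Z$, Gauss's connection formula shows that $x^{\theta j}$ and $x^{-\theta(j+1)}$ occur in (23) with coefficients $c_j^+$ and $-c_j^-$. ∎

### 4.3. Expansion in Gram matrices

In this subsection $\theta\in(0,\frac12)$ is either irrational or equal to $1/q$ for an integer $q\ge3$. In the first case every spin j is called *allowed*. In the second, j is allowed if $2j\le q-2$. For allowed j we have $\nu\theta\notin\mathbb Z$.

For allowed j, let $\mathcal H_j$ be the irreducible highest-weight module of affine $\mathfrak{sl}_2$ at level $1/\theta-2$ whose part of degree zero is $V_j$. Denote the currents by $J^a(l)$, $l\in\mathbb Z$. We use three standard facts; see [12, Chapter 11] and [21] for integer level, and [7, Lecture 3] for irrational level.

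(i) The module $\mathcal H_j$ is generated from $V_j$ by the $J^a(l)$ with $l<0$. Its part of degree k contains only spins at most $j+k$. It carries a nondegenerate Hermitian form, positive on $V_j$, with $J^a(l)^*=J^a(-l)$. If $\theta=1/q$, this form is positive definite.

(ii) If j and $j\pm\frac12$ are allowed, there is a vertex operator $\varphi^\pm(v,\zeta)$ from $\mathcal H_j$ to the completion of $\mathcal H_{j\pm1/2}$. It is linear in $v\in\mathbb C^2$ and satisfies

$$[J^a(l),\varphi^\pm(v,\zeta)]=\zeta^l\varphi^\pm(J^av,\zeta).$$

Its component from degree k to degree k′ is a constant map times $\zeta^{e_\pm+k'-k}$, where $e_+=\theta j$ and $e_-=-\theta(j+1)$. Between the parts of degree zero, that map is $\Pi_\pm$.

(iii) Matrix elements of products of vertex operators converge when the points are ordered by modulus. Between vectors of degree zero they solve the Knizhnik–Zamolodchikov equations. The adjoint of a vertex operator at ζ is $\bar\zeta^{-3\theta/2}$ times a vertex operator at $1/\bar\zeta$.

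A *path* $\pi=(j_0,\dots,j_n)$ is a sequence of allowed spins with $j_0=0$ and steps $\pm\frac12$. Let $c_\pi$ be the product of the coefficients $c^\pm_{j_{i-1}}$ along the path, with the signs of the steps. Let $G_\pi$ be the Gram matrix of the vectors

$$\Xi_\pi=\varphi^\pm(v_n,\zeta_n)\cdots\varphi^\pm(v_1,\zeta_1)\,\mathbf 1,$$

where $\mathbf 1$ is a unit vector of $V_0$ and $v_1\otimes\dots\otimes v_n$ runs through the standard basis.

By (iii), $G_\pi$ solves (17) on the region (15). Likewise, the Gram matrix of $\varphi^\pm$ on $V_j\otimes\mathbb C^2$ solves (20), and so equals $Y^\pm$.

**Lemma 5.** *For these values of θ, $G_n=\sum_\pi c_\pi G_\pi$.*

*Proof.* For homogeneous $\xi,\xi'\in\mathcal H_j$, put

$$y(\xi,v;\xi',v')=\sum_\pm c_j^\pm\big\langle\varphi^\pm(v,\zeta)\xi,\ \varphi^\pm(v',\zeta)\xi'\big\rangle,$$

where the sum is over the allowed steps. We claim that $(1-|\zeta|^2)^{3\theta/2}y$ is analytic across $|\zeta|=1$, with value $\langle\xi,\xi'\rangle\langle v,v'\rangle$ there.

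If $j+\frac12$ is not allowed, then $(\nu+1)\theta=1$ and $c_j^+=0$. So for $\xi,\xi'\in V_j$ the claim is Lemma 4. In general, (i) and (ii) give

$$y(J^a(l)\xi,v;\xi',v')=y(\xi,v;J^a(-l)\xi',v')-\zeta^ly(\xi,J^av;\xi',v')+\bar\zeta^{-l}y(\xi,v;\xi',J^av').$$

For $l<0$ every term on the right has smaller total degree, and there is a similar identity for ξ′. On $|\zeta|=1$ the boundary values of the last two terms cancel. The claim follows by induction on the total degree.

Now let π be a path of length $n-1$ ending at j. Write $\pi\pm$ for its allowed extensions, and put $X=\sum_\pm c_j^\pm G_{\pi\pm}$. For $i<n$, replace $\zeta_i$ by $r\zeta_i$ and $\bar\zeta_i$ by $s\bar\zeta_i$. Apart from a power of rs, the matrix X is then a convergent power series in $(r,s)$. Its coefficients are values of y on the homogeneous parts of $\Xi_\pi$.

As a function of $\zeta_n$, with $\bar\zeta_n$ held fixed, X solves a linear differential equation whose coefficients are holomorphic in $(r,s)$ near the origin. Continuation around $\zeta_n\bar\zeta_n=1$ therefore commutes with the expansion in $(r,s)$.

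The local exponents $-3\theta/2$ and $\theta/2$ do not differ by an integer. So the claim shows that X has only the first exponent. By Cauchy's formula, its leading coefficient may be computed term by term, and equals $G_\pi\otimes I$. This holds for small $(r,s)$, and then everywhere by continuation.

By induction on n, the sum $\sum c_\pi G_\pi$ over paths of length n satisfies (18). It equals $G_n$ by the uniqueness in Lemma 3. ∎

### 4.4. Positivity

**Theorem 3.** *Let $\alpha>\frac12$. Then $f_\alpha\ge0$ in each of the following cases:*

*(a) $\alpha=1-1/q$ for an integer $q\ge3$;*

*(b) $\alpha\ge1-1/m$;*

*(c) $m=3$.*

*Proof.* (a) Each $G_\pi$ is a Gram matrix in a Hilbert space. Along an allowed upward step $(\nu+1)\theta<1$, so every $c_\pi$ is positive by (21). Hence $G\ge0$ by Lemma 5.

(b) By continuity it suffices to treat irrational $\theta\in(0,1/m)$, and $\theta<0$.

In the first case every step has $\nu+1\le n+1=m$, so again $c_\pi>0$. For a path ending at j, write

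$$G_\pi(\sqrt x\,\zeta)=x^{\theta(j(j+1)-3n/4)}\sum_{k\ge0}x^kG^{(k)}.$$

Here $G^{(k)}$ is the Gram matrix of the part of $\Xi_\pi$ of degree k. By (i), $G^{(0)}\ge0$, and $G^{(k)}$ is supported on spins $j'\le\min(j+k,n/2)$. Equation (19) gives

$$\big(k+\theta j(j+1)-\theta J^2\big)G^{(k)}=2\theta\sum_{l=1}^k\sum_aX_l^aG^{(k-l)}(X_l^a)^*.$$

For $k\ge1$ the factor on the left is positive on each of these spins. This is clear if $j'\le j$, and otherwise

$$\theta(j'-j)(j'+j+1)\le\theta kn<k.$$

Since $G^{(k)}$ commutes with $J^2$, induction gives $G^{(k)}\ge0$ for all k. Hence $G\ge0$.

For $\theta<0$ we show by induction on n that $G_n$ is positive definite. Scale ζ so that $|\zeta_n|=1$. By (18), $G(\sqrt x\,\zeta)$ is positive definite for x near 1. In the variable $t=-\log x$, equation (19) has the form

$$\frac{dG}{dt}=DG+GD+2|\theta|\sum_{l,a}x^lX_l^aG(X_l^a)^*,$$

with D Hermitian. Iterating Duhamel's formula shows that such an equation preserves positive definiteness as t increases.

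(c) By (b) we may assume $0<\theta<\frac12$, and by $SL_2(\mathbb R)$-invariance we may take $\zeta_1=0$. Then $G_2$ is the solution Y of Section 4.2, with $j=\frac12$ and $x=|\zeta_2|^2$. Summing the six nonzero terms of the pairing gives

$$x(1-x)^{1-\theta/2}\langle G,N\rangle=3xh_++(2-x)h_-=2(1+x)h-\tfrac32(1-x)d.$$

By (23), $d<0$. By (22), $(1-x)^{2\theta}h$ is then decreasing. It tends to 1 at $x=1$, so $h>0$. Thus $\langle G,N\rangle>0$. ∎

### 4.5. Failure of positivity

**Theorem 4.** *If $m=4$ and $\frac12<\alpha<\frac23$, then $f_\alpha$ takes negative values.*

*Proof.* Here $n=3$ and $\frac13<\theta<\frac12$. The exponents of (19) at $x=0$ are $-3\theta/2$ on spin 1/2 and $3\theta/2$ on spin 3/2. They do not differ by an integer. So

$$G^0(\zeta)=\lim_{x\to0}x^{3\theta/2}G(\sqrt x\,\zeta)$$

exists and is continuous in θ.

Two paths end at spin 1/2, namely $(0,\frac12,0,\frac12)$ and $(0,\frac12,1,\frac12)$. By (21) their coefficients are

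$$b_0=c^-_{1/2}>0,\qquad b_1=c^+_{1/2}\,c^-_1<0.$$

The negative sign comes from $\Gamma(1-3\theta)$. For irrational θ, Lemma 5 gives

$$G^0(\{i\},\{j\})=b_0\,\xi_0(i)\overline{\xi_0(j)}+b_1\,\xi_1(i)\overline{\xi_1(j)}.\tag{24}$$

The vectors $\xi_0,\xi_1$ come from the parts of degree zero of the two $\Xi_\pi$. They form a basis of solutions of

$$\frac{\partial\xi}{\partial\zeta_i}=\theta\sum_{j\ne i}\frac{\Omega_{ij}\,\xi}{\zeta_i-\zeta_j},\qquad\sum_i\xi(i)=0.$$

Both are translation invariant and homogeneous of degree $-3\theta/2$. At $\zeta_1=\zeta_2$ they are the Frobenius solutions with exponents $-3\theta/2$ and $\theta/2$, with leading vectors along $(1,-1,0)$ and $(1,1,-2)$. Since $2\theta\notin\mathbb Z$, they depend continuously on θ. Hence (24) holds throughout the interval.

Put $\psi_k=\sum_i\xi_k(i)/\rho_{\{i\}}$. As $x\to0$, the entries of N with $|B|=1$ or 2 have order $x^{-2}$, and the others are bounded. Taking complements preserves both G and N. Therefore

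$$\lim_{x\to0}x^{2+3\theta/2}\langle G,N\rangle(\sqrt x\,\zeta)=2\big(b_0|\psi_0|^2+b_1|\psi_1|^2\big).$$

By (16) and Theorem 2, this limit is single valued and symmetric in $\zeta_1,\zeta_2,\zeta_3$. Each $\psi_k$ is homogeneous of degree $-2-3\theta/2$. So

$$u=|\Delta(\zeta)|^{4/3+\theta}\big(b_0|\psi_0|^2+b_1|\psi_1|^2\big)$$

is invariant under complex affine maps. It is thus a function on the sphere with three punctures, one for each collision of two points.

As $\zeta_1\to\zeta_2$, the function $|\psi_0|$ has exact order $|\zeta_1-\zeta_2|^{-1-3\theta/2}$, and $\psi_1/\psi_0\to0$. Hence u is positive there, of order $|\zeta_1-\zeta_2|^{-2/3-2\theta}$. By symmetry, $u\to+\infty$ at all three punctures.

Suppose that $u\ge0$. The vector $(1/\rho_{\{i\}})_i$ is nonzero and has sum zero, so it is not a multiple of $(1,1,1)$. It therefore cannot annihilate both $\xi_0$ and $\xi_1$. Thus $\psi_0$ and $\psi_1$ have no common zero, and $u\ge0$ forces $\psi_0\ne0$ everywhere.

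The locally holomorphic function $\eta=|b_1/b_0|^{1/2}\psi_1/\psi_0$ now satisfies $|\eta|\le1$. It tends to zero at a puncture, so $|\eta|<1$ by the maximum principle. Then $\log u$ is locally the sum of a harmonic function and $\log(1-|\eta|^2)$, and is superharmonic. But it tends to $+\infty$ at every puncture, so it is nonconstant and attains an interior minimum. This is impossible.

Hence u, and with it $f_\alpha$, takes negative values. ∎

## 5. The special permanental process and the sine process

**Theorem 5.** *Let Q be a polynomial projection or a Dirichlet kernel of rank m, and let C be the sine kernel on ℝ.*

*(a) For every positive integer q, both $\mathcal G(Q)$ and $\mathcal G(C)$ contain $1-1/q$. Moreover, $\mathcal G(Q)\supseteq[1-1/m,\infty)$ and $\mathcal G(C)\supseteq[1,\infty)$.*

*(b) If $m=2$ or $m=3$, then $\mathcal G(Q)=\{0\}\cup[\frac12,\infty)$.*

*(c) If $m\ge4$, the only elements of $\mathcal G(Q)$ not exceeding $\frac23$ are $0$, $\frac12$ and $\frac23$. The same is true of $\mathcal G(C)$.*

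*Proof.* By Theorem 1 these are statements about the sets $\mathcal G_m$. The range $\alpha\le\frac12$ and the case $m=1$ were settled in Section 2.1. For $\alpha>\frac12$, combine Theorem 2 with Theorems 3 and 4, and use $\mathcal G_m\subseteq\mathcal G_4$ for $m\ge4$. ∎

McCullagh and Møller [16, Section 3.1] raised the question of whether permanental processes remain Cox processes once the Gaussian construction is lost. For our kernels they always do.

**Corollary 1.** *Let Q be a polynomial projection of rank m on a bounded interval S, and let $\alpha,\kappa>0$. The special permanental process (1) exists if and only if $\alpha\in\mathcal G_m$. It is then the Cox process with intensity $\kappa\,\omega(x)p(x)$, where p is a random nonnegative polynomial with law*

$$\tau(L)^\alpha e^{-L(p)}R_\alpha(dp),\qquad L(p)=\int_Sp\,\omega.$$

*If $\alpha>\frac12$, this law has a Lebesgue density proportional to $e^{-L(p)}F_\alpha(p)$.*

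*Proof.* Necessity follows from Theorem 1 and the continuity of Q. For $\alpha\in\mathcal G_m$, the Cox process has density

$$\mathrm E\Big[e^{|S|-\kappa L(p)}\prod_i\kappa\,\omega(x_i)p(x_i)\Big].$$

Applying (4) and (5) at $(1+\kappa)L$ turns this into (1). The last assertion is Theorem 2. ∎

**Corollary 2.** *Let C be the sine kernel and $\kappa>0$. A stationary Cox process on ℝ with product densities $\operatorname{per}_\alpha[\kappa C]$ exists for $\alpha=\frac12,\frac23,\frac34,\dots$ and for $\alpha\ge1$. No point process on ℝ has these product densities if $0<\alpha<\frac23$ and $\alpha\ne\frac12$.*

*Proof.* For the listed α, rescale the intensities belonging to the Dirichlet kernels and let $m\to\infty$. By the continuity theorem, $\det(I+\kappa\operatorname{diag}(t)[C(x_i,x_j)])^{-\alpha}$ is the Laplace transform of a probability law on the nonnegative orthant.

These laws are consistent and translation invariant. The resulting field is continuous in mean square, so it has a measurable, locally integrable version. Its moments are $\operatorname{per}_\alpha[\kappa C]$, and it drives the required Cox process.

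Nonexistence follows from Theorem 5(c), since continuous product densities must be nonnegative. ∎

## 6. The value 2/3 and the undecided range

Multiplication by $\Delta(w)^{g/2}$ turns (6) into the second-order equations of Belavin, Polyakov and Zamolodchikov [1], with central charge $1-6\theta^2/(1+\theta)$. At $\alpha=1-1/q$ this equals $1-6/(q(q+1))$, the unitary series of Friedan, Qiu and Shenker [9]. The squared real Gaussian process has central charge 0, the boson process has central charge 1, and $\alpha=\frac23$ corresponds to the Ising model.

At $\alpha=\frac23$ the density has a closed form. The Pfaffian of $[1/(w_i-w_j)]$, with zero diagonal, solves the Ising equations [14]. Hence $\Delta(w)^{-2/3}\operatorname{Pf}[1/(w_i-w_j)]$ solves (6) with $g=\frac43$. Near a corner it is $\prod y_a^{1-2g}$ times an analytic function. The monodromy argument in the proof of Theorem 2 needs only $2g\notin\mathbb Z$, so this solution is proportional to $f_{2/3}$. Consequently,

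$$F_{2/3}(cp_w)\ \propto\ c^{-(4n+1)/3}\,|\Delta(w)|^{-2/3}\,\Big|\operatorname{Pf}\Big[\frac1{w_i-w_j}\Big]_{i,j=1}^{2n}\Big|.$$

We do not claim that the discrete series exhausts the values below 1 for the sine kernel. Parts (a) and (b) of Theorem 3 prove that the whole matrix G is positive semidefinite, whereas existence requires only $\langle G,N\rangle\ge0$. For $m\ge4$, Theorem 2 reduces each remaining value in $(\frac23,1-1/m)$ to the sign of the explicit function $f_\alpha$. The first open case is $m=4$ with $\frac23<\alpha<\frac34$.
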